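# Intersection Types and Coloring of Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two intersecting axis-parallel rectangles either cross or meet at a corner. Each kind of intersection is easy to handle alone, and the algorithm of Chalermsook and Chuzhoy for Maximum Independent Set of Rectangles handles both at a small extra cost. We ask what it costs to combine intersection types in higher dimensions. We answer this for every fixed $d\ge3$ and every set of allowed types. The largest chromatic number of a family of boxes with clique number at most $\omega$ is either infinite already for $\omega=2$, or is $\Theta(\omega^e)$ for an explicit integer $e$. In particular, one crossing type and one corner type in $\mathbb R^3$ can force fractional chromatic number $\Omega(\omega^2)$, which is impossible in the plane.

When intersecting boxes have nested projections, as dyadic boxes do, we find the exact maximum for all $d\ge2$ and all $\omega$. It is the number of superadditive functions from the subsets of a $(d-1)$-element set to $\{0,\dots,\omega-1\}$. This is $\binom{\omega+2}{3}$ in $\mathbb R^3$, and $\Theta(\omega^{2^{d-1}-1})$ for fixed $d$. The best earlier construction we know of gives $\Omega(\omega^{d-1})$.

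## 1 Introduction

A *box* $B=B_1\times\dots\times B_d$ is a product of closed intervals of positive length. A coloring of a finite family of boxes is a partition into *independent sets*, that is, sets of pairwise disjoint boxes. The *clique number* is the largest number of pairwise intersecting boxes. Such boxes always have a common point. Colorings are a standard tool for rounding the LP relaxation of Maximum Independent Set: a solution with values $1/\omega$ is a family of clique number at most $\omega$, and we may output its largest color class.

The $O(\log\log n)$-approximation of Chalermsook and Chuzhoy [5] for rectangles separates corner intersections, which form a sparse graph, from crossings, which form a partial order. Each kind alone needs $O(\omega)$ colors. For crossings, a rectangle is colored by its *thinness*, the size of the largest clique among the narrower rectangles crossing it. Treating the two kinds separately multiplies the numbers of colors, and the main work in [5] goes into avoiding this loss. We ask which combinations of intersection types allow such savings in higher dimensions.

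We assume throughout that the projections of two intersecting boxes have no common endpoint. If $A$ meets $B$, then on each axis $i$ either $A_i\subset B_i$, or $A_i\supset B_i$, or $A_i$ *overlaps* $B_i$ from the left or from the right. The *type* of the pair is the list of these $d$ relations, up to exchanging $A$ and $B$. There are three kinds of types.

- A *corner type* does not use both $\subset$ and $\supset$. Equivalently, one box contains a corner of the other. *Containment* is a corner type.
- A *crossing type* uses both $\subset$ and $\supset$, and no overlap. It splits $[d]=\{1,\dots,d\}$ into two nonempty sets, called its *sides*. There are $2^{d-1}-1$ crossing types.
- A *mixed type* uses $\subset$, $\supset$ and an overlap. This requires $d\ge3$.

For a set $T$ of types, a *$T$-family* is a family in which every intersecting pair has a type in $T$. Let $\chi_T(\omega)$ be the supremum of the chromatic numbers of $T$-families with clique number at most $\omega$. A family is *nested* if it has only crossing types and containment. Hidden constants may depend on $d$.

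**Related Work.** In the plane, multiplying the two colorings gives the $O(\omega^2)$ bound of Asplund and Grünbaum [2]. Lewin-Eytan, Naor and Orda [11] studied independent sets under each kind of intersection separately. Chalermsook and Walczak [6] proved that $O(\omega\log\omega)$ colors suffice for all rectangles. They also gave linear bounds for special combinations of types, which are the planar prototypes of the absorbed types defined below. Mitchell [12] gave a constant-factor approximation for the unweighted problem. A recent preprint [16] proves that its LP has constant integrality gap, and reports a weighted extension by Gajjala, Raman and Ray.

In $\mathbb R^3$, Burling [4] constructed triangle-free families of unbounded chromatic number, and Tomon [15] recently obtained chromatic number $(\log n)^{1-o(1)}$ for triangle-free families of $n$ boxes. Davies and Yuditsky [7] use the same types as we do, under the name of intersection patterns, to color box graphs with a forbidden induced forest.

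The closest work to ours is an earlier construction of Tomon [14]. It gives nested families with clique number $O(\omega)$ and no independent set larger than $O(n/\omega^{d-1})$. Polynomial upper bounds for nested families follow by coloring each type separately; see [1] for a more general result of this kind. Exact bounds for other graphs built from several partial orders were found by Pach and Tomon [13].

**Our Results and Techniques.** A corner type in $T$ is *absorbed* in either of two cases:

- it is containment, and $T$ contains a crossing type;
- it has exactly one overlapping axis $i$, and $T$ contains the crossing type with side $\{i\}$.

Let $p$ be the number of crossing types in $T$. Set $e(T)=p$ if all corner types in $T$ are absorbed, and $e(T)=p+1$ otherwise.

**Theorem 1.1.** *Fix $d\ge3$ and a nonempty set $T$ of types in $\mathbb R^d$.*

*(a) If $T$ contains a mixed type, then $\chi_T(2)=\infty$.*

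*(b) Otherwise $\chi_T(\omega)=\Theta(\omega^{e(T)})$. The upper bound is achieved in polynomial time. The lower bound holds for the fractional chromatic number, on families of at most $\exp(\omega^{O(1)})$ boxes.*

Thus no two crossing types can share a factor of $\omega$. Also, in $\mathbb R^3$, one crossing type together with a corner type that overlaps on all axes gives $\Theta(\omega^2)$. The savings of [5, 6] for this combination are special to the plane.

For nested families we obtain the exact answer. Let $N_d(\omega)$ be the number of functions $f:2^{[d-1]}\to\{0,\dots,\omega-1\}$ with $f(S)+f(S')\le f(S\cup S')$ for all disjoint $S,S'$.

**Theorem 1.2.** *Let $d\ge2$ and $\omega\ge1$. The largest chromatic number of a nested family in $\mathbb R^d$ with clique number at most $\omega$ is exactly $N_d(\omega)$. For every $\varepsilon>0$, some such family has no independent set containing more than a $(1+\varepsilon)/N_d(\omega)$ fraction of its boxes. Both statements also hold for families of half-open dyadic boxes.*

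We have $N_2(\omega)=\omega$, $N_3(\omega)=\binom{\omega+2}{3}$, and $N_d(\omega)=\Theta(\omega^{2^{d-1}-1})$. For $\omega=2$, the functions correspond to upward-closed intersecting families on $[d-1]$. So the triangle-free maxima for $d=2,3,4,\dots$ are the Hoşten–Morris numbers $2,4,12,81,2646,\dots$, which also determine the order dimension of complete graphs [9].

**Corollary 1.1.** *Fix $d\ge3$ and a nonempty set $T$ with no mixed type. The worst-case integrality gap of the weighted independent set LP on $T$-families of at most $n$ boxes is $O(1)$ if $e(T)=1$, and at least $(\log n)^{\Omega(1)}$ otherwise.*

Theorem 1.1(a) is Burling's construction with the types tracked. Our main contribution is the lower bounds in Theorem 1.1(b) and Theorem 1.2, together with the matching coloring for nested families.

The coloring replaces the thinness of [5] by a vector with one entry for each crossing type. For the lower bound, we create one shape of box for every possible vector, using lexicographic orders in the spirit of [9]. We then show that all cliques larger than $\omega$ disappear once two kinds of triangles are forbidden. These triangles can be removed in a way that independent sets can hardly detect. The tool for this is the discrepancy of cylinder intersections, from multiparty communication complexity [3]. Finally, an unabsorbed corner type lets us replace boxes by cliques while increasing the clique number only additively.

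**Organization.** Section 2 contains preliminaries. Sections 3 and 4 prove the two bounds of Theorem 1.2. Section 5 proves Theorem 1.1(b) and Corollary 1.1. The proof of Theorem 1.1(a) is in Appendix B.

## 2 Preliminaries

Given nonnegative weights $w$, the LP relaxation is

$$\max\sum_B w(B)z_B\quad\text{subject to}\quad \sum_{B\ni q}z_B\le1\ \text{ for all }q\in\mathbb R^d,\qquad z\ge0.$$

The fractional chromatic number is the maximum, over nonzero $w$, of the total weight divided by the largest weight of an independent set.

Write $\bar S=[d]\setminus S$. Given $p\ge1$ crossing types, a *list* is a sequence $S_1,\dots,S_p$ containing one side of each, with the following property.

**(L)** If $j<j'$, then neither $S_{j'}$ nor $\bar S_{j'}$ is contained in $S_j$.

The *standard list* takes the sides that do not contain $d$, in order of nondecreasing size.

**Definition 2.1.** Fix a list and $\omega$. A vector $f\in\mathbb Z_{\ge0}^p$ is *admissible* if, whenever the sets $S_t$, $t\in J$, are pairwise disjoint,

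$$\sum_{t\in J}f_t\le\omega-1,\qquad\text{and}\qquad\sum_{t\in J}f_t\le f_j\ \text{ for every $j$ with }S_j\supseteq\bigcup_{t\in J}S_t.$$

Let $F$ be the set of admissible vectors, and let $N=|F|$.

For the standard list of all crossing types, $N=N_d(\omega)$.

**Lemma 2.1.** *For every list, $N=\Theta(\omega^p)$.*

*Proof.* Clearly $N\le\omega^p$. The admissible vectors are the integer points of a fixed polytope dilated by $\omega-1$. The point with entries $|S_j|^2/d^2$ satisfies all nontrivial constraints of this polytope strictly. So the polytope has nonempty interior. □

*First-Fit* processes the vertices of a graph in a given order, and gives each the smallest color in $\{0,1,\dots\}$ not used by an earlier neighbor. We use the following bound.

**Theorem 2.1** ([8, Corollary 3.5]). *On any subgraph of an interval graph with clique number at most $\omega$, First-Fit uses at most $8\omega$ colors, for every order.*

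A *cylinder intersection* in $[s]^d$ is a set $C_1\cap\dots\cap C_d$, where membership in $C_i$ does not depend on the $i$th coordinate. The next lemma is proved by a standard random argument in Appendix A.

**Lemma 2.2.** *Let $0<\delta\le1$, and let $s\ge d2^{d+4}/\delta^2$ be even. There is a partition $[s]^d=P\cup Q$ such that each part contains exactly half of every axis-parallel line, and every cylinder intersection $C$ satisfies*

$$\left|\frac{|C\cap P|}{|P|}-\frac{|C\cap Q|}{|Q|}\right|\le\delta.$$

## 3 Coloring Nested Families

In this section we fix $p\ge1$ crossing types and use their standard list.

**Theorem 3.1.** *A family with clique number at most $\omega$ that has only these crossing types and containment can be colored with $N$ colors in polynomial time.*

We first define a thinness vector that separates crossing boxes. We then lower its first entry so that it separates containments too.

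**Definition 3.1.** Let $V_j(B)$ be the set of boxes $A\ne B$ that meet $B$ and satisfy $A_i\supset B_i$ for all $i\notin S_j$. If $S_1\not\subseteq S_j$, we exclude from $V_j(B)$ the boxes that contain $B$. Let $v_j(B)$ be the clique number of $V_j(B)$.

These numbers can be computed in polynomial time for fixed $d$.

**Claim 3.1.** *If $A$ crosses $B$, with $A_i\subset B_i$ exactly for $i\in S_j$, then $v_j(A)<v_j(B)$.*

*Proof.* Let $C\in V_j(A)$. Outside $S_j$ we have $C_i\supset A_i\supset B_i$, and on $S_j$ the interval $C_i$ meets $A_i\subset B_i$. Moreover, if $C$ contains $B$, then it contains $A$. Hence $C\in V_j(B)$. Since also $A\in V_j(B)$, adding $A$ to a clique in $V_j(A)$ gives a clique in $V_j(B)$. □

**Claim 3.2.** *The vector $(v_1(B),\dots,v_p(B))$ is admissible.*

*Proof.* Let $S_t$, $t\in J$, be pairwise disjoint, and take a maximum clique $K_t$ in each $V_t(B)$. A box belonging to two of these cliques would contain $B$. This is impossible, because at most one of the sets $S_t$ contains $S_1$.

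Choose a point $q^t\in B$ that lies in all boxes of $K_t$. Choose $q\in B$ agreeing with $q^t$ on $S_t$ for each $t\in J$. Then $q$ lies in $B$ and in every box of $\bigcup_t K_t$, so $\sum_t v_t(B)\le\omega-1$. If $S_j$ contains all the sets $S_t$, then $\bigcup_tK_t$ is a clique in $V_j(B)$. □

*Proof of Theorem 3.1.* Partition the boxes into classes according to $(v_2,\dots,v_p)$. By Claim 3.1, each class has only containments and crossings with side $S_1$. Run First-Fit in each class, in order of decreasing length on axis $d$, and let $c(B)$ be the color of $B$. Then

$$B\mapsto(c(B),v_2(B),\dots,v_p(B))$$

is a proper coloring. No other set of the list lies in $S_1$, so lowering the first entry of an admissible vector to a nonnegative value keeps it admissible. It remains to show that $c(B)\le v_1(B)$.

Let $H$ be the set of boxes $A$ in the class of $B$ with $A_i\supseteq B_i$ for all $i\notin S_1$. Every earlier neighbor, within the class, of a member of $H$ belongs to $H$. Two members of $H$ intersect iff their projections onto the axes of $S_1$ intersect, and then one projection contains the other.

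Start with the clique $\{B\}$. Suppose that we have a clique in $H$ containing $B$, with colors $c(B),c(B)-1,\dots,a+1$, where $a\ge0$. Let $A$ be its member with the smallest projection. Then $A$ has an earlier neighbor of color $a$. This neighbor lies in $H$ and meets the whole clique, so we can add it. We end with a clique of size $c(B)+1$ whose members other than $B$ lie in $V_1(B)$. □

## 4 A Matching Lower Bound

In this section the list is arbitrary, subject to (L).

**Theorem 4.1.** *For every $0<\varepsilon\le1$, there is a family of $n$ boxes that has only the listed crossing types, has clique number at most $\omega$, and has no independent set larger than $(1+\varepsilon)n/N$. Moreover, $\log n\le(2\omega)^{O(1)}\log(2/\varepsilon)$.*

The family consists of $N$ parts of equal size, one for each admissible vector. We will associate with any independent set $N$ disjoint events in one probability space. The probability of each event will be at least, up to a small error, the fraction of the corresponding part that the set contains.

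### 4.1 Sorts and Blocks

We call the vectors in $F$ *sorts*. For $f\ne g$, let $j(f,g)$ be the first index $j$ with $f_j\ne g_j$, and write $f<g$ if $f_j<g_j$. In that case we declare $f$ *thinner* than $g$ on the axes of $S_j$, and *thicker* on the other axes. On each axis this is a linear order, since it is lexicographic with some entries reversed.

We describe boxes by variables with finite ranges. Each variable has an *axis* and an *owner*, which is a sort. It is *seen* by its owner and by all sorts that are thinner than the owner on that axis. A *block* of sort $f$ is an assignment to the variables seen by $f$.

To draw the blocks, list the sorts from thickest to thinnest on axis $i$. Form a tree whose nodes at level $t$ are the assignments to the variables on axis $i$ owned by the first $t$ sorts. The children of a node are its extensions. Represent nodes by closed intervals, with the children of each node pairwise disjoint and in its interior. A block determines one node on each axis, and thus a box.

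Two blocks intersect iff they agree on all variables seen by both. So distinct blocks of one sort are disjoint, and intersecting blocks of sorts $f\ne g$ have the crossing type with side $S_{j(f,g)}$.

### 4.2 Bad Triples

**Definition 4.1.** Sorts $f<g<h$ form a *bad triple* if one of the following holds.

**B1.** $j(f,g)>j(g,h)$.

**B2.** $j=j(f,g)<j'=j(g,h)$, and both $S_j\cap S_{j'}$ and $S_j\setminus S_{j'}$ are nonempty.

**Claim 4.1.** *A set $K$ of sorts with no bad triple has at most $\omega$ members.*

*Proof.* Let $h$ be the largest sort in $K$, and let $K_j=\{f\in K\setminus\{h\}:j(f,h)=j\}$. Call $S_j$ *used* if $K_j\ne\emptyset$.

Since B1 never occurs, the members of $K_j$ have distinct $j$th entries, all smaller than $h_j$. If $f\in K_j$ and $g\in K_{j'}$ with $j<j'$, then $f<g<h$ and $j(f,g)=j$. Since B2 never occurs, any two used sets are therefore disjoint or nested.

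We show by induction on $j$ that every used $S_j$ satisfies

$$\sum_{t:\,S_t\subseteq S_j}|K_t|\le h_j.$$

Let $S_t$, $t\in J$, be the maximal used sets properly contained in $S_j$. They are pairwise disjoint, and (L) gives $t<j$. Every $f\in K_j$ is admissible and agrees with $h$ before index $j$, so $f_j\ge\sum_{t\in J}h_t$. Hence $|K_j|\le h_j-\sum_{t\in J}h_t$, and the induction hypothesis gives the inequality.

Summing over the maximal used sets, and using the admissibility of $h$, we get $|K|-1\le\omega-1$. □

We now single out one member $c$ of each bad triple, called its *pivot*. For each axis $i$, let $m_i=c$, unless $c$ is the thinnest of the three on that axis. In that case let $m_i$ be the middle one.

**Claim 4.2.** *The pivot can be chosen so that:*

**P1.** *On some axis, $c$ is the thickest of the three sorts.*

**P2.** *Every sort $k\in F\setminus\{c\}$ is thicker than $m_i$ on some axis $i$.*

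*Proof.* In case B1, write $j=j(g,h)<j'=j(f,g)$ and take $c=f$. The sort $h$ is thickest on $S_j$ and thinnest elsewhere. So $m_i\in\{f,g\}$ for all $i$, and $m_i=f$ outside $S_j$. The pivot is thickest on $\bar S_j\cap\bar S_{j'}$, which is nonempty by (L).

For P2, let $t=j(k,f)$. If $t\le j$, then $k$ is thicker than both $f$ and $g$ on one of $S_t,\bar S_t$. If $t>j$, then $k$ is thicker than $f$ on one of $S_t,\bar S_t$, and by (L) that set contains an axis outside $S_j$.

In case B2, take $c=g$. The sort $f$ is thinnest on $S_j$ and thickest elsewhere. So $m_i\in\{g,h\}$ for all $i$, and $m_i=g$ outside $S_{j'}\setminus S_j$. The pivot is thickest on the nonempty set $S_j\setminus S_{j'}$.

For P2, let $t=j(k,g)$. If $t<j'$, then $k$ is thicker than both $g$ and $h$ on one of $S_t,\bar S_t$. If $t\ge j'$, then $k$ is thicker than $g$ on one of $S_t,\bar S_t$. Neither set lies in $S_{j'}\setminus S_j$. For $t>j'$ this follows from (L), and for $t=j'$ it holds because $S_{j'}\setminus S_j$ is a proper subset of $S_{j'}$. □

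### 4.3 The Construction

Set $\delta=\varepsilon/N^3$. Let $s$ be the smallest power of two allowed by Lemma 2.2, and let $P,Q$ be the resulting partition.

**Step 1: Gadgets.** For each bad triple we introduce $d+1$ new variables. For each $i$, the variable $x_i\in[s]$ is on axis $i$ and is owned by $m_i$. The variable $x^*\in[s]^d$ is on an axis given by P1, and is owned by the middle sort of the triple on that axis. Then:

**G1.** The pivot sees all of $x_1,\dots,x_d$, but not $x^*$.

**G2.** The other two sorts of the triple both see $x^*$, and each $x_i$ is seen by at least one of them.

**G3.** Every sort in $F$ other than the pivot fails to see some $x_i$.

Define a distribution $\mu_f$ on blocks of sort $f$ as follows. Independently for each gadget, choose $x=(x_1,\dots,x_d)$ uniformly from $Q$ if $f$ is its pivot, and uniformly from $P$ otherwise. Set $x^*=x$, and keep the variables that $f$ sees. Let $\mathcal B_f$ be the support of $\mu_f$.

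In each gadget, either the view of $f$ determines $x$, or it consists of a proper subset of $x_1,\dots,x_d$. In the latter case these variables are uniform and independent, since $P$ contains half of every line. So $\mu_f$ is uniform on $\mathcal B_f$, and $|\mathcal B_f|=2^{a_f}$ for an integer $0\le a_f\le N^3d\log_2s$.

**Step 2: Equalizing the Parts.** We add binary variables, which are uniform and independent under every $\mu_f$. Define

$$\varphi_i(f)=\sum_{j=1}^p(d\omega)^{p-j}f_j\bigl(|S_j|-d\cdot\mathbf 1[i\in S_j]\bigr).$$

Then $\sum_i\varphi_i(f)=0$. If $f$ is thinner than $g$ on axis $i$, then $\varphi_i(f)\ge\varphi_i(g)+1$, because the term with index $j(f,g)$ dominates the difference.

Let $R=\max_fa_f$ and $R'=R(1+\max_{i,f}|\varphi_i(f)|)$. The integers

$$R'+R\varphi_i(f)-a_f\cdot\mathbf 1[i=1]$$

are nonnegative, and do not decrease as $f$ becomes thinner on axis $i$. We can therefore add bits so that $f$ sees exactly this many of them on axis $i$. Now every $\mathcal B_f$ has size $2^{dR'}$.

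Our family is $\mathcal B=\bigcup_f\mathcal B_f$. Its size $n=N2^{dR'}$ satisfies the bound in Theorem 4.1. The next two claims complete the proof of that theorem.

**Claim 4.3.** *The clique number of $\mathcal B$ is at most $\omega$.*

*Proof.* The blocks of a clique have distinct sorts. By Claim 4.1, it suffices to rule out three pairwise intersecting blocks whose sorts form a bad triple. Consider the gadget of that triple. By G2, the two non-pivot blocks have the same value $x\in P$ of $x^*$, and between them they see every coordinate of $x$. The pivot block agrees with both, so its value of $(x_1,\dots,x_d)$ is $x$. But that value lies in $Q$. □

**Claim 4.4.** *Every independent set $I\subseteq\mathcal B$ satisfies $\sum_f\mu_f(I\cap\mathcal B_f)\le1+\varepsilon$.*

*Proof.* Let $\pi$ be the distribution on assignments to all variables in which every gadget independently draws $x$ uniformly from $P$ and sets $x^*=x$. The added bits are again uniform and independent.

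Let $E_f$ be the set of assignments $\xi$ with the following property: for each sort $k\ne f$, some block of $I\cap\mathcal B_f$ agrees with $\xi$ on all variables seen by both $f$ and $k$. An assignment in $E_f\cap E_g$, with $f\ne g$, would give two intersecting blocks of $I$. Hence $\sum_f\pi(E_f)\le1$.

Membership in $E_f$ depends only on the variables seen by $f$, and every block of $I\cap\mathcal B_f$ satisfies the condition. So $\mu_f(I\cap\mathcal B_f)\le\mu_f(E_f)$.

On these variables, $\mu_f$ and $\pi$ differ only in the gadgets with pivot $f$. Switch these gadgets from $Q$ to $P$ one at a time. Fix all variables outside the gadget being switched. By G1, $E_f$ is now a condition on $(x_1,\dots,x_d)$. By G3, the condition for each $k$ ignores some $x_i$. So $E_f$ is a cylinder intersection, and the switch changes its probability by at most $\delta$.

There are at most $N^3$ gadgets, each with one pivot. The total error over all $f$ is at most $N^3\delta=\varepsilon$. □

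*Proof of Theorem 1.2.* Apply Theorems 3.1 and 4.1 to the standard list of all crossing types. For $\varepsilon<1/N$, the chromatic number of $\mathcal B$ is at least $N/(1+\varepsilon)>N-1$.

The trees of Section 4.1 can be drawn with half-open dyadic intervals, so the lower bound holds for dyadic boxes. Conversely, given dyadic boxes, redraw the projections on each axis as closed intervals that are strictly nested or disjoint, placing equal projections in a chain. This gives a nested family with the same intersection graph. □

## 5 Adding Corner Intersections

We now prove Theorem 1.1(b). Throughout this section $d\ge3$, and $T$ has no mixed type.

### 5.1 Upper Bounds

Each crossing type defines a partial order whose chains are cliques, so the graph of pairs of that type is $\omega$-colorable. Each corner of a box lies in at most $\omega-1$ other boxes. Hence any $n$ boxes have at most $2^d(\omega-1)n$ corner intersections, and the graph of corner intersections can be colored greedily with $2^{d+1}\omega$ colors. The product of these colorings has $O(\omega^{p+1})$ colors.

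Assume now that all corner types are absorbed. If no crossing type in $T$ has a side of size one, the family is nested, and Theorem 3.1 gives $O(\omega^p)$ colors.

Otherwise, for each crossing type in $T$ with a side $\{i\}$, let $G_i$ join two intersecting boxes when one contains the other on all axes except possibly $i$. These graphs cover the crossing types with a side of size one and all absorbed corner types. So it suffices to color each $G_i$ with $O(\omega)$ colors.

Run First-Fit on $G_i$ in order of decreasing length on some axis other than $i$. For a box $B$, let $H$ be the set of boxes $A$ with $A_k\supseteq B_k$ for all $k\ne i$. This set is closed under taking earlier neighbors, so $B$ gets the same color when First-Fit runs on $G_i[H]$ alone. That graph is a subgraph of the interval graph of the projections of $H$ on axis $i$, whose cliques are cliques of boxes. By Theorem 2.1, the color of $B$ is less than $8\omega$.

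### 5.2 The Lower Bound

If $p=0$, a clique of size $\omega$ with a single corner type suffices. If $p\ge1$, Theorem 4.1 and Lemma 2.1 give $\Omega(\omega^p)$. It remains to prove the following.

**Theorem 5.1.** *If $T$ contains $p\ge1$ crossing types and an unabsorbed corner type $\tau$, then there are $T$-families of at most $\exp(\omega^{O(1)})$ boxes with clique number at most $\omega$ and fractional chromatic number $\Omega(\omega^{p+1})$.*

We replace each block by many *bundles*, each a clique of $r$ boxes of type $\tau$. A box of a larger sort will meet at most one member of a bundle, so a clique can use several members of only one bundle. We place the bundles at many scales. As a result, choosing one member from each of many bundles blocks almost as much as choosing the original block.

**Step 1: Choosing the List.** The type $\tau$ is not containment, so it has an overlapping axis. Permute the axes so that it overlaps on axis $d$, and also on axis $1$ if it overlaps on at least two axes.

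For each crossing type in $T$ take the side not containing $d$, with one exception: take $\{d\}$ in place of $[d-1]$. Order these sets by size. No two of them have union $[d]$, so (L) holds.

Let $M=[d]$ if $T$ contains the crossing type with side $\{d\}$, and let $M=[d-1]$ otherwise. For $m\in M$, define $\lambda(m)=d$ if $m<d$, and $\lambda(d)=1$. Since $\tau$ is unabsorbed, it overlaps on every axis $\lambda(m)$. We need two further properties.

**M1.** If $m\in M\setminus\bar S_j$, then $\bar S_j$ contains $\lambda(m)$ and at least one other axis.

**M2.** For either side $U$ of a crossing type in $T$, there is an $m\in M\setminus U$.

For M1, note that $|\bar S_j|\ge2$, and either $d\in\bar S_j$ or $\bar S_j=[d-1]$. For M2, either $U$ misses an element of $[d-1]$, or $U=[d-1]$ and $d\in M$.

Let $r=\lceil\omega/2\rceil$. Let $\mathcal B$ be the family of Theorem 4.1 for this list, with clique bound $r$ and $\varepsilon=1$. It has $n$ blocks and $N=\Theta(\omega^p)$ sorts, and its independent sets have size at most $2n/N$. Set $L=2pdrN$ and $\Sigma=M\times[r]$.

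**Step 2: Refining the Axes.** We modify the tree of each axis $i$ from the top down. Inside the interval of each node of sort $f$, place $L$ disjoint intervals, indexed by a new variable $z_{f,i}\in\{0,\dots,L-1\}$. Each of them is the root of a complete *auxiliary tree* of nested intervals, of depth $L$, with children indexed by $\Sigma$. In every leaf, place a scaled copy of the children of the original node, and continue recursively.

Each internal node of an auxiliary tree also contains $r$ *member intervals* $J_1,\dots,J_r$. In affine coordinates in which the node is $[-r-1,r+2]$, let

$$J_t=[t-r,\,t]\ \text{ if $\tau$ overlaps on axis $i$},\qquad J_t=[-t,\,t]\ \text{ otherwise}.$$

Write $\tau$ so that it does not use $\supset$. Reflect the coordinates if needed so that, for $t<t'$, the pair $(J_t,J_{t'})$ has the relation that $\tau$ prescribes on axis $i$.

The children of the node are short, pairwise disjoint intervals. The child $(m,t)$ is placed as follows.

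| Axis | The child lies in | It is contained in $J_{t'}$ for |
|---|---|---|
| $i=m$ | $(r,r+1)$ | no $t'$ |
| $i=\lambda(m)$ | $(t-r,t-r+1)$ | $t'\le t$ |
| any other $i$ | $(t-1,t)$ | $t'\ge t$ |

A child is disjoint from every member interval that does not contain it.

**Step 3: Bundles.** Let $\xi$ consist of a value for every $z_{f,i}$ and a word $y_f\in\Sigma^L$ for every sort $f$. Define

$$\ell_f(\xi)=\Bigl(\sum_{i=1}^d z_{f,i}\Bigr)\bmod L.$$

For a block $\beta\in\mathcal B$ of sort $f$ and $t\in[r]$, define a box $B(\beta,\xi,t)$ as follows. On axis $i$, descend the refined tree. Use $\beta$ for the original variables, and use $z_{g,i}$ and $y_g$ in the auxiliary trees of each sort $g$. Stop after $\ell_f(\xi)$ letters of $y_f$, and take the interval $J_t$ of the node reached. The same word $y_g$ is used on all axes.

The *bundle* of $(\beta,\xi)$ consists of these $r$ boxes, and $\ell_f(\xi)$ is its *depth*. Let $\mathcal B'$ be the set of all boxes obtained. Its size is at most $rn(L^d|\Sigma|^L)^N\le\exp(\omega^{O(1)})$.

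**Claim 5.1.** *$\mathcal B'$ is a $T$-family with clique number at most $2r-1\le\omega$.*

*Proof.* Two intersecting boxes of the same sort $f$ have the same block and the same values $z_{f,i}$. So they have the same depth and the same node on every axis. Thus they lie in one bundle and have type $\tau$.

Now let boxes of sorts $f\ne g$ intersect. On an axis where $g$ is thinner, its interval lies in a child of the node of the other box, and hence inside that box's member interval. So the two original blocks intersect, and the boxes have the same crossing type as the blocks.

A clique therefore meets at most $r$ bundles, all of different sorts. Let $h$ be the largest of these sorts, and fix a box $B(\beta,\xi,t_0)$ of sort $h$ in the clique. Consider another of the bundles, of sort $f$ and depth $\ell$. Let $(m,t)$ be letter $\ell+1$ of the word $y_f$ in $\xi$.

On every axis of $Y=\bar S_{j(f,h)}$, the fixed box lies in the child $(m,t)$ of this bundle's node. Hence $m\notin Y$. By M1 and the table, a member $t'$ of the bundle that meets the fixed box satisfies both $t'\le t$ and $t'\ge t$. So every bundle of sort other than $h$ contributes only one box. □

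From now on $\xi$ is uniformly random. Give each box of $\mathcal B'$, with block $\beta$ and index $t$, a weight equal to the probability that it is $B(\beta,\xi,t)$. The total weight is $rn$. Fix an independent set $I\subseteq\mathcal B'$, and call a bundle *hit* if one of its members belongs to $I$. Then

$$w(I)=\sum_{\beta\in\mathcal B}\Pr[\text{the bundle of }(\beta,\xi)\text{ is hit}].$$

**Definition 5.1.** Let $\beta$ have sort $f$, and let $U$ be a side of a crossing type in $T$. We say that $\beta$ is *$U$-covered* at $\xi$ if there is a $\xi'$ such that:

- $\xi'$ differs from $\xi$ only in variables $z_{f,i}$ with $i\notin U$;
- letter $\ell_f(\xi')+1$ of $y_f$ is a pair $(m,t)$ with $m\notin U$ and $B(\beta,\xi',t)\in I$.

Let $I(\xi)$ be the set of blocks that are $U$-covered at $\xi$ for all $2p$ sides $U$.

**Claim 5.2.** *For every $\xi$, the set $I(\xi)$ is independent in $\mathcal B$.*

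*Proof.* Suppose that distinct blocks $\beta,\beta'\in I(\xi)$, of sorts $f$ and $g$, intersect. Let $U$ be the set of axes on which $f$ is thicker. Let $B,B'\in I$ witness that $\beta$ is $U$-covered and that $\beta'$ is $\bar U$-covered. Let $(m,t)$ be the letter in the first witness.

Consider an axis $i\in U$. Up to the node of $B$, the descents of both boxes follow $\xi$ and the common values of $\beta$ and $\beta'$. The descent of $B'$ then enters the child $(m,t)$. Since $m\ne i$, this child lies in $J_t=B_i$. So $B'_i\subset B_i$. Symmetrically, $B_i\subset B'_i$ on $\bar U$. Thus $B$ meets $B'$, a contradiction. □

**Claim 5.3.** *For each $\beta$ and $U$, the probability that the bundle of $(\beta,\xi)$ is hit while $\beta$ is not $U$-covered is at most $dr/L$.*

*Proof.* Let $f$ be the sort of $\beta$. Fix all of $\xi$ except $y_f$ and the variables $z_{f,i}$ with $i\notin U$. Call a depth $\ell$ *live* if some values of these variables $z_{f,i}$ give a hit bundle of depth $\ell$. Whether $\ell$ is live depends only on the first $\ell$ letters of $y_f$.

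Reveal the letters in order. By M2, at each live depth the next letter makes $\beta$ $U$-covered with conditional probability at least $1/|\Sigma|\ge1/(dr)$. If $X$ is the number of live depths, it follows that

$$\mathbf E\bigl[X\cdot\mathbf 1[\beta\text{ is not $U$-covered}]\bigr]\le\sum_{k\ge1}\Bigl(1-\frac1{dr}\Bigr)^k\le dr.$$

The live depths, and whether $\beta$ is $U$-covered, are determined by $y_f$. The depth $\ell_f(\xi)$ is uniform and independent of $y_f$, since $U\ne[d]$. If the bundle is hit, this depth is live. The claim follows. □

*Proof of Theorem 5.1.* By Claims 5.2 and 5.3,

$$w(I)\le\mathbf E|I(\xi)|+n\cdot\frac{2pdr}{L}\le\frac{2n}{N}+\frac nN.$$

So the fractional chromatic number of $\mathcal B'$ is at least $rN/3=\Omega(\omega^{p+1})$. □

### 5.3 Integrality Gaps

*Proof of Corollary 1.1.* Suppose that $e(T)=1$. Adding containment to $T$ does not change this. Take an optimal rational LP solution $z$ with common denominator $D$, and replace each box $B$ by $Dz_B$ slightly shrunken, strictly nested copies. The new family has clique number at most $D$, so it has a coloring with $O(D)$ colors. The heaviest class gives an independent set whose weight is a constant fraction of the LP value.

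If $e(T)\ge2$, take the weighted families from Theorem 1.1(b). The solution $z_B=1/\omega$ is feasible, so the gap is $\Omega(\omega^{e(T)-1})$. We can choose $\omega=(\log n)^{\Omega(1)}$ while using at most $n$ boxes. □

## 6 Conclusion

For $d\ge3$, we have determined the order of $\chi_T(\omega)$ for every set of types, and we have found its exact value for nested families. The construction of Section 5 needs two axes on the thin side of a crossing, so it says nothing about rectangles.

We have not optimized the sizes of our families. As a function of $n$, the integrality gap of [14] for nested families is larger than the one we prove. It would be interesting to find, for each $T$, the correct power of $\log n$ in Corollary 1.1.

## References

[1] S. Adenwalla, S. Braunfeld, J. Sylvester and V. Zamaraev. Boolean combinations of graphs. arXiv:2412.19551.

[2] E. Asplund and B. Grünbaum. On a coloring problem. *Mathematica Scandinavica*, 8:181–188, 1960.

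[3] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45, 1992.

[4] J. P. Burling. *On coloring problems of families of polytopes*. Ph.D. thesis, University of Colorado, 1965.

[5] P. Chalermsook and J. Chuzhoy. Maximum independent set of rectangles. In *SODA*, 2009.

[6] P. Chalermsook and B. Walczak. Coloring and maximum weight independent set of rectangles. In *SODA*, pages 860–868, 2021.

[7] J. Davies and Y. Yuditsky. Polynomial Gyárfás–Sumner conjecture for graphs of bounded boxicity. arXiv:2407.16882.

[8] V. Dujmović, G. Joret and D. R. Wood. An improved bound for First-Fit on posets without two long incomparable chains. arXiv:1111.2370.

[9] S. Hoşten and W. D. Morris. The order dimension of the complete graph. *Discrete Mathematics*, 201, 1999.

[10] T. Krawczyk and B. Walczak. On-line approach to off-line coloring problems on graphs with geometric representations. arXiv:1402.2437.

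[11] L. Lewin-Eytan, J. Naor and A. Orda. Routing and admission control in networks with advance reservations. In *APPROX*, pages 215–228, 2002.

[12] J. S. B. Mitchell. Approximating maximum independent set for rectangles in the plane. In *FOCS*, 2021.

[13] J. Pach and I. Tomon. On the chromatic number of disjointness graphs of curves. *Journal of Combinatorial Theory, Series B*, 144, 2020.

[14] I. Tomon. Lower bounds for piercing and coloring boxes. arXiv:2209.09887.

[15] I. Tomon. Geometric triangle-free graphs of large chromatic number. arXiv:2610.03517.

[16] A linear bound for piercing axis-parallel rectangles. Preprint, arXiv:2612.25000.

## A Proof of Lemma 2.2

Identify $[s]$ with $[s/2]\times\{0,1\}$, and choose a uniformly random function $H:[s/2]^d\to\{0,1\}$. Let $P$ consist of the points $((u_1,b_1),\dots,(u_d,b_d))$ with $\sum_ib_i\equiv H(u)\pmod2$, and let $Q$ be its complement. Each part contains half of every axis-parallel line.

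For a fixed set $C$, the difference $|C\cap P|-|C\cap Q|$ is a sum of $(s/2)^d$ independent symmetric terms, one for each $u$. Each has absolute value at most $2^d$. By Hoeffding's inequality, the difference exceeds $\delta s^d/2$ in absolute value with probability at most

$$2\exp\bigl(-\delta^2s^d/2^{d+3}\bigr)\le2\exp\bigl(-2ds^{d-1}\bigr).$$

There are at most $2^{ds^{d-1}}$ cylinder intersections, so some $H$ works for all of them. □

## B Proof of Theorem 1.1(a)

We present Burling's construction [4] as an on-line game, following [10], and check that it uses only one type. We present rectangles one at a time, and an opponent colors each on arrival so that the coloring stays proper.

**Claim B.1.** *For every $k\ge1$, inside any open rectangle $W$, we can present a triangle-free family in a bounded number of moves so that:*

1. *If a rectangle meets an earlier one, it overlaps it from the right on the first axis and contains it on the second.*
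2. *Some vertical line lies to the right of all left sides, contains no side, and meets only pairwise disjoint rectangles, which carry at least $k$ colors.*

*Proof.* For $k=1$, present one rectangle. For the induction step, play the strategy for $k$ in the lower half of $W$. This gives a line $x=c_1$ meeting a set $\mathcal A_1$ of rectangles.

Choose $c'>c_1$ so that no vertical side has abscissa in $[c_1,c']$. Play the strategy again in a rectangle $(c_1,c')\times Y$ whose closure lies in the open upper half of $W$. This gives a line $x=c_2$ and a set $\mathcal A_2$. In the whole family, this line meets exactly $\mathcal A_1\cup\mathcal A_2$. If these rectangles carry more than $k$ colors, we are done.

Otherwise $\mathcal A_1$ and $\mathcal A_2$ carry the same $k$ colors. Present $B=[c_2,c']\times\overline Y$, where $\overline Y$ is the closure of $Y$. It meets exactly the rectangles of $\mathcal A_2$, in the required way. So it creates no triangle and receives a color not used on $\mathcal A_1$. A line slightly to the left of $x=c'$ now meets exactly $\mathcal A_1\cup\{B\}$. □

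Consider the finite tree of all plays of this strategy against an opponent with $k-1$ colors. Each node is a presented rectangle. Give each node an interval on a third axis, with the intervals of its children pairwise disjoint and in its interior. Boxes of incomparable nodes are then disjoint, so the resulting family in $\mathbb R^3$ is triangle-free. A proper coloring with $k-1$ colors would let the opponent answer every move, contradicting Claim B.1.

Every intersecting pair has the same type: the earlier box overlaps the later one from the left on the first axis, is contained in it on the second, and contains it on the third. Repeating, permuting and reflecting axes preserves the intersection graph, and turns this type into any prescribed mixed type in $\mathbb R^d$. □
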